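\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\ve}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\co}{\overline{\rm co}\,}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{On Exact Averaging of Control Systems Driven by Linear Partial Differential Equations with Constant Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A slow differential equation with a bounded right-hand side is attached to each point of a bounded convex domain. It is driven by an arbitrary linear system of partial differential equations with constant coefficients, with unconstrained controls on the entire boundary. For a fixed value of the perturbation parameter, we give a necessary and sufficient condition for the slow trajectories to be dense, whatever the slow equation, among the solutions of the pointwise averaged differential inclusion. Controllability in short time is not needed. The only obstruction comes from transport modes, and a rank condition of Hautus type excludes them. We also characterize the constant coefficient systems whose solutions approximate every measurable function almost everywhere. A scalar equation has this property if and only if its operator is not a product of first order operators acting in real directions.
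\end{abstract}

\noindent{\bf Keywords:} singular perturbations, averaging method, boundary control, approximation in measure

\noindent{\bf AMS Subject Classification:} 34C29, 34A60, 35E20, 93C20, 93C70

\section{Introduction and the main results}\label{S1}

The subject of this paper is the distributed control system
\begin{align}
R(\ve\partial_t,\partial_x)\,v(t,x)&=0\ \ \hbox{in }(-\infty,T)\times\Omega, & v&=0\ \hbox{ for } t<0,\label{e:fast}\\
\partial_t z(t,x)&=g\big(w_0(t,x)+v(t,x),z(t,x)\big), & z(0,x)&=z_0(x).\label{e:slow}
\end{align}
Here $\ve,T>0$, the set $\Omega\subset\R^d$ is bounded, open and convex (one point of measure one if $d=0$), and $R$ is any $l\times N$ matrix of real polynomials. The measurable functions $w_0$ and $z_0$ are given on $Q:=(0,T)\times\Omega$ and on $\Omega$. The function $g:\R^N\times\R^n\to\R^n$ is continuous, has a Lipschitz constant $L$ in $z$ that does not depend on $w$, and satisfies
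\begin{equation}\label{e:bound}
\|g(w,z)\|\le M_g .
\end{equation}
A locally integrable $v$ that solves (\ref{e:fast}) in the sense of distributions is called {\em admissible}. We call it {\em smooth} if it extends to a $C^\infty$ solution of the differential equation on $\R^{1+d}$.

The fast variable is $w=w_0+v$, where $w_0$ is the motion produced by the initial state and a reference control, and $v$ is the response to a change of the control. Nothing is prescribed on $\partial\Omega$, which means that the entire boundary is controlled. The basic example is
\begin{equation}\label{e:AB}
\ve\,\partial_t y=A(\partial_x)y+B(\partial_x)u,\qquad y(0,x)=y_0(x),\qquad y\in\R^m,\ u\in\R^k,
\end{equation}
for which $w=(y,u)$ and $R(\lambda,\xi)=[\lambda I-A(\xi),\,-B(\xi)]$.

In the theory of singularly perturbed control systems, the {\em averaging method} eliminates the fast variable in the limit $\ve\to0$, under controllability or stability assumptions on the fast subsystem (see \cite{AB}, \cite{Gai}, \cite{Gra}). Gaitsgory and Shvartsman \cite{GS} found that no limit is needed for (\ref{e:AB}) if $d=0$ and Kalman's rank condition holds. For each $\ve>0$, the slow trajectories of such a {\em non-singularly perturbed} system are dense among the solutions of $\dot z\in\co g(\R^N,z)$. In effect, the fast state becomes an additional control. Their proof moves this state to any desired value in an arbitrarily short time.

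We determine which systems (\ref{e:fast}) admit such an exact averaging. Controllability in short time, which is impossible when signals from the boundary travel with finite speed, turns out to be unnecessary. The answer depends instead on whether the waves of the system are rigidly transported along a real direction.

To formulate it, we decompose the fast subsystem into modes. Write $X\in\R^{1+d}$, $\partial=\partial_X$ and $\zeta=(\lambda,\xi)\in\C^{1+d}$; the dot product is bilinear. Let $\M$ be the module generated over $\C[\zeta]$ by the rows of $R$. We use the algebraic part of the Ehrenpreis--Palamodov fundamental principle (\cite{Ehr}, \cite{Pal}; see also Section 4 in \cite{AHS}). It provides finitely many pairs $(\Gamma_j,b_j)$ such that, for every polynomial row ${\bf r}$,
\begin{equation}\label{e:EP}
{\bf r}\in\M\quad\Longleftrightarrow\quad {\bf r}(\partial)\big[b_j(X,\zeta)e^{\zeta\cdot X}\big]\equiv0\ \ \hbox{ for all } j \hbox{ and all }\zeta\in\Gamma_j .
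\end{equation}
Each $b_j$ is a $\C^N$-valued polynomial, and each $\Gamma_j\subset\C^{1+d}$ is the irreducible variety of an associated prime of $\C[\zeta]^N/\M$, repetitions being allowed. We call these pairs {\em modes}. An algorithm for computing them is given in \cite{AHS}. For a scalar equation, the $\Gamma_j$ are the zero sets of the irreducible factors of $R$. Let $W_j\subset\R^N$ be the span of the real and imaginary parts of the vectors $b_j(X,\zeta)$ with $X\in\R^{1+d}$, $\zeta\in\Gamma_j$.

A {\em transport polynomial} is one of the form
$$
a\cdot\zeta-\alpha,\qquad a\in\R^{1+d}\setminus\{0\},\quad \alpha\in\C .
$$
A mode is {\em flat} if some transport polynomial vanishes on $\Gamma_j$. A real vector $\nu\ne0$ is {\em characteristic} for $\Gamma_j$ if the principal part of every nonzero polynomial vanishing on $\Gamma_j$ is zero at $\nu$. Equivalently, the point at infinity $[0:\nu]$ lies in the projective closure of $\Gamma_j$. The {\em arrival time} of the mode at $x\in\Omega$ is
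\begin{equation}\label{e:theta}
\theta_j(x):=\inf\Big\{\max_{x'\in\bar\Omega}\eta\cdot(x'-x)\ \Big|\ \eta\in\R^d,\ (1,\eta)\hbox{ is characteristic for }\Gamma_j\Big\}\in[0,\infty].
\end{equation}
Define two fields of subspaces on $Q$:
\begin{equation}\label{e:W}
W_\ve(t,x):=\sum_{j:\ \ve\theta_j(x)<t}W_j,\qquad
W^\sharp_\ve(t,x):=\sum_{\substack{j:\ \ve\theta_j(x)<t\\ j\ \rm not\ flat}}W_j .
\end{equation}
Lemmas \ref{L:steer} and \ref{L:constraint} below show that, at almost every point, $W_\ve(t,x)$ is exactly the set of values taken there by the smooth admissible functions.

With a field of subspaces $W$ we associate the differential inclusion
\begin{equation}\label{e:DI}
\partial_t z(t,x)\in\co g\big(w_0(t,x)+W(t,x),\,z(t,x)\big),\qquad z(0,x)=z_0(x),
\end{equation}
in which $\co$ denotes the closed convex hull and $x$ is merely a parameter. Solutions of (\ref{e:slow}) and (\ref{e:DI}) are measurable functions, absolutely continuous in $t$ for almost all $x$, with $\partial_tz\in L^1(Q)$. Let $\Z_T[W]$ be the solution set of (\ref{e:DI}), and let $\Z_T(\ve)$ consist of the solutions of (\ref{e:slow}) generated by all admissible $v$. Closure and density refer to the distance
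$$
\int_\Omega\max_{t\in[0,T]}\|z(t,x)-z'(t,x)\|\,dx .
$$

\begin{theorem}\label{Th-main}
Let $\ve>0$ and $T>0$.

{\rm (a)} Every admissible $v$ satisfies $v(t,x)\in W_\ve(t,x)$ almost everywhere in $Q$, and
\begin{equation}\label{e:incl}
\Z_T(\ve)\subset\Z_T[W_\ve],\qquad \Z_T[W^\sharp_\ve]\subset{\rm cl}\,(\Z_T(\ve)).
\end{equation}
Smooth admissible functions suffice for the second inclusion.

{\rm (b)} For any fixed $w_0$, the set $\Z_T(\ve)$ is dense in $\Z_T[W_\ve]$ for all choices of $n$, $g$ and $z_0$ if and only if
\begin{equation}\label{e:crit}
W^\sharp_\ve(t,x)=W_\ve(t,x)\quad\hbox{for almost all }(t,x)\in Q .
\end{equation}
\end{theorem}
\begin{proof}
See Section \ref{S2}.
\end{proof}

Condition (\ref{e:crit}) can often be verified without computing the modes.

\begin{corollary}\label{Cor-rank}
Suppose that the zero set of each transport polynomial contains a point where the rows of $R$ are linearly independent. Then (\ref{e:crit}) holds for all $\ve$, $T$ and $\Omega$. For system (\ref{e:AB}), the assumption reads
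\begin{equation}\label{e:rank}
{\rm rank}\,[\lambda I-A(\xi),\,B(\xi)]=m\quad\hbox{at some point of each such zero set},
\end{equation}
and $W_\ve(t,x)=\R^{m+k}$ whenever $t>\ve\max_j\theta_j(x)$.
\end{corollary}
\begin{proof}
Let a transport polynomial $q$ vanish on $\Gamma_j$. Then $q$ belongs to an associated prime, so $q{\bf r}={\bf h}R$ for some polynomial rows ${\bf h}$ and ${\bf r}\notin\M$. The rows of $R$ are independent on a dense subset of $\{q=0\}$. Hence ${\bf h}$ vanishes on this hyperplane and is divisible by $q$, which gives ${\bf r}\in\M$. This contradiction shows that no mode is flat.

If $c$ is orthogonal to all $W_j$, then $c^{\top}={\bf h}R$ for some ${\bf h}$, by (\ref{e:EP}). In case (\ref{e:AB}), the row ${\bf h}(\lambda I-A(\xi))$ is therefore constant. Comparing the highest powers of $\lambda$, we get ${\bf h}=0$ and $c=0$.
\end{proof}

REMARK I. If $d=0$, then (\ref{e:rank}) is the Hautus form \cite{Hau} of Kalman's condition. Under it, $\Gamma_j=\C$ and $\theta_j=0$ for all $j$, and we recover the theorem of \cite{GS} for continuous $g$.

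If $R$ is square, Corollary \ref{Cor-rank} requires only that no transport polynomial divide $\det R$. This covers the heat, Schr\"odinger and plate equations for $d\ge1$, and the wave, Lam\'e and Stokes equations for $d\ge2$. The arrival time is $0$ for the heat equation and ${\rm dist}(x,\partial\Omega)$ for the wave equation. For the telegraph equation on an interval,
$$
(\ve\partial_t+\beta_1)(\ve\partial_t+\beta_2)v=\partial_x^2v,
$$
the symbol is irreducible if $\beta_1\ne\beta_2$ and is a product of two transport polynomials otherwise. Thus averaging is exact for every transmission line except Heaviside's distortionless one.

\medskip

Behind Theorem \ref{Th-main} is an approximation property of the {\em associated system}
\begin{equation}\label{e:assoc}
R(\partial)v(X)=0,\qquad X\in\R^{1+d}.
\end{equation}

\begin{theorem}\label{Th-dense}
The following statements are equivalent.

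{\rm (i)} Every measurable $f:\R^{1+d}\to\R^N$ is the limit almost everywhere of a sequence of real exponential-polynomial solutions of (\ref{e:assoc}).

{\rm (ii)} Smooth solutions of (\ref{e:assoc}) take arbitrary prescribed values on any finite set.

{\rm (iii)} There are no $c\in\R^N\setminus\{0\}$ and no product $q$ of transport polynomials such that $q(\partial)(c\cdot v)=0$ for all smooth solutions $v$.

{\rm (iv)} The spaces $W_j$ of the modes that are not flat span $\R^N$.

\noindent In particular, for a scalar nonconstant $R$, statement {\rm (i)} holds if and only if $R$ is not a constant multiple of a product of transport polynomials.
\end{theorem}

For hyperbolic systems the convergence is stronger, and (\ref{e:bound}) can be relaxed. Call $\Gamma_j$ {\em strictly hyperbolic} if it is the zero set of an irreducible polynomial of degree $\ell\ge2$ whose principal part has $\ell$ distinct real roots $\lambda$ for every real $\xi\neq0$.

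\begin{theorem}\label{Th-Lp}
Let $0<p<1$. Suppose that, for each mode that is not flat, $\Gamma_j$ is strictly hyperbolic or equals $\C^{1+d}$. Then every $f\in L^p(Q)$ with values in $W_\ve^\sharp$ is a limit in $L^p(Q)$ of smooth admissible functions. Moreover, Theorem \ref{Th-main} holds with (\ref{e:bound}) replaced by $\|g(w,z)\|\le M_g(1+\|w\|^p)$, provided that $w_0$ and the admissible functions are taken in $L^p(Q)$.
\end{theorem}

Theorems \ref{Th-dense} and \ref{Th-Lp} are also proved in Section \ref{S2}.

\medskip

REMARK II. Particular cases of property (i) are known. For curl-free fields it is closely related to Alberti's Lusin type theorem \cite{Alb}, which was extended to further classes of operators in \cite{Arr}, \cite{DMG}. For holomorphic and harmonic functions it comes from Runge approximation; see Falc\'o and Gauthier \cite{FG}. Runge theorems are available for elliptic operators \cite{Mal} and for several non-elliptic classes \cite{CK}, \cite{Kal}. We do not know of an earlier characterization of (i), even for scalar equations. Our proofs use Malgrange's duality method \cite{Mal} and H\"ormander's solutions supported in a half-space (Theorem 8.6.7 in \cite{Hor}). Special solutions in the whole space were used for boundary control by Littman \cite{Lit}. The one-dimensional phenomenon behind Theorem \ref{Th-Lp} is due to Douady and Peetre \cite{Pee}. The passage from approximation of $v$ to approximation of $z$ is the chattering argument of the Filippov--Wa\.zewski theorem \cite{AC}.

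\medskip

REMARK III. The approximation in Theorem \ref{Th-Lp} does not extend to $p=1$, since a limit of solutions in $L^1$ is a solution. Nor can the assumption on the modes be omitted. For $R=\xi\cdot\xi$ and $d\ge2$ we have $W_\ve^\sharp=\R$, but limits of admissible functions in $L^p$, $p>0$, are harmonic in $x$ by the mean value inequality of \cite{FS}. We give no bound on the size of the controls. When (\ref{e:crit}) fails, we do not identify the closure of $\Z_T(\ve)$ beyond (\ref{e:incl}).

\medskip

Theorem \ref{Th-main} reduces optimal control of (\ref{e:fast})--(\ref{e:slow}) to a family of independent finite-dimensional problems. For a bounded continuous $G$, set
$$
G_\ve^*:=\inf_{z\in\Z_T(\ve)}\int_\Omega G(z(T,x))\,dx .
$$
For a fixed $x$, let $G^*(x)$ be the infimum of $G(z(T))$ over the solutions of
\begin{equation}\label{e:point}
\dot z(t)=g\big(w_0(t,x)+f(t),z(t)\big),\qquad z(0)=z_0(x),
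\end{equation}
with measurable controls $f(t)\in W_\ve(t,x)$.

\begin{corollary}\label{Cor-value}
If (\ref{e:bound}) and (\ref{e:crit}) hold, then $G_\ve^*=\int_\Omega G^*(x)\,dx$.
\end{corollary}
\begin{proof}
Take a sequence of functions $[0,T]\to\R^N$ that is dense for convergence in measure, and let $f_i(t,x)$ be their orthogonal projections onto $W_\ve(t,x)$. If $z_i(\cdot,x)$ solves (\ref{e:point}) with the control $f_i(\cdot,x)$, then $G^*(x)=\inf_iG(z_i(T,x))$. So $G^*$ is measurable. Admissible functions take values in $W_\ve$, whence $G_\ve^*\ge\int_\Omega G^*dx$.

Given $\delta>0$, let $i(x)$ be the first index with $G(z_i(T,x))<G^*(x)+\delta$. The function $z_{i(x)}(t,x)$ belongs to $\Z_T[W_\ve]$, and hence to ${\rm cl}\,(\Z_T(\ve))$. This yields the opposite inequality.
\end{proof}

\section{Proofs of the Main Results}\label{S2}

In the time scale $t/\ve$, the equation in (\ref{e:fast}) becomes (\ref{e:assoc}), while $T$ and $g$ become $T/\ve$ and $\ve g$. We therefore take $\ve=1$, write $X=(t,x)$, and omit the index $\ve$ in (\ref{e:W}). From now on $k$ and $m$ are free indices, and $C$ denotes various constants.

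Let $E_j$ be the complex span of the functions
\begin{equation}\label{e:phi}
\varphi_\zeta(X):=b_j(X+Y,\zeta)e^{\zeta\cdot X},\qquad \zeta\in\Gamma_j,\quad Y\in\R^{1+d};
\end{equation}
the dependence on $j$ and $Y$ is not shown. By (\ref{e:EP}), they solve (\ref{e:assoc}). The values of the elements of $E_j$ at any given point fill the same space $U_j\subset\C^N$, and $\re U_j=W_j$.

The first lemma replaces controllability in short time. It says that a mode can be switched on across an arbitrarily thin characteristic layer.

\begin{lemma}\label{L:steer}
Let $\nu$ be characteristic for $\Gamma_j$, and let $H=\{X\,|\,\nu\cdot(X-X_0)>0\}$. Each element of $E_j$ is the limit, uniformly on compact subsets of $H$, of smooth complex solutions of (\ref{e:assoc}) that vanish outside $H$.
\end{lemma}
\begin{proof}
The proof is postponed until the end of the section.
\end{proof}

We shall use two classical facts.

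\medskip

{\em Carlson's theorem} (Section 5.8 in \cite{Tit}). If a function is holomorphic and bounded by $Ce^{C|s|}$ in a closed half-plane, and it decays exponentially at both ends of the boundary line, then it is identically zero.

\medskip

{\em Curves through given points.} Any finite subset of an irreducible projective variety of positive dimension lies on an irreducible curve contained in that variety (Corollary 1.9 in \cite{CP}).

\medskip

We apply the latter fact to the projective closure of $\Gamma_j$, with at least one of the points in $\Gamma_j$. Let $\mathcal C\subset\Gamma_j$ be the affine part of the curve, and let $\Sigma$ be the normalization of the curve. Then $\Sigma$ is a compact connected Riemann surface on which $\zeta$ is meromorphic.

Suppose that a meromorphic vector function $\zeta'$ on $\Sigma$ has a pole of order $\ell$, with leading term $a\varpi^{-\ell}$ in a local coordinate $\varpi$. By rescaling $\varpi$, we can multiply $a$ by any nonzero complex number. Substitute $\varpi=s^{-1/\ell}$ (principal branch). For large $\sigma>0$, this gives a holomorphic map $\zeta(s)\in\mathcal C$ of polynomial growth on $\{\re s\ge\sigma\}\cup\{\im s\ge\sigma\}$, along which
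\begin{equation}\label{e:branch}
\zeta'=sa+O(|s|^{1-1/\ell}).
\end{equation}
If $F$ is entire and $F(\zeta(s))=0$ for $\im s\ge\sigma$, then $F=0$ on $\mathcal C$. Indeed, $\Sigma$ stays connected when the poles of $\zeta$ are removed.

The next lemma is the main step.

\begin{lemma}\label{L:dense}
If the mode $j$ is not flat, then on any bounded set every measurable function with values in $U_j$ is a limit in measure of elements of $E_j$.
\end{lemma}

\begin{proof}
It suffices to approximate $f=\chi\varphi_{\zeta^0}$, where $\chi$ is a continuous scalar function and $\varphi_{\zeta^0}$ is one of the generators (\ref{e:phi}). Indeed, by a partition of unity, sums of such products approximate any continuous $U_j$-valued function uniformly on compact sets, and continuous functions are dense in measure.

Since the mode is not flat, the real subspaces $\{a\in\R^{1+d}\,|\,a\cdot(\zeta-\zeta^0)=0\}$, $\zeta\in\Gamma_j$, have zero intersection. So do finitely many of them. Take a curve $\mathcal C$ through the corresponding points and through $\zeta^0$. Then
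\begin{equation}\label{e:nonconst}
a\cdot\zeta\ \hbox{ is not constant on }\mathcal C\ \hbox{ for any real } a\ne0 .
\end{equation}
Keep $Y$ fixed, and let $E$ be the span of $\varphi_\zeta$, $\zeta\in\mathcal C$.

\medskip

{\em Step 1: gluing.} Let $\Pi\subset\R^{1+d}$ be an affine subspace of positive dimension, parallel to the linear subspace $\Pi_0$. We show that there is a unit vector $\nu\in\Pi_0$ with the following property. If compact sets $K_1,\dots,K_m\subset\Pi$ satisfy
$$
\max_{K_i}\nu\cdot X<\min_{K_{i+1}}\nu\cdot X,\qquad i=1,\dots,m-1,
$$
and $\varphi_1,\dots,\varphi_m\in E$, then the function equal to $\varphi_i$ on each $K_i$ is a uniform limit on $K=\bigcup K_i$ of elements of $E$.

Let $\zeta'$ be the image of $\zeta$ under the orthogonal projection onto $\Pi_0$, extended complex linearly. By (\ref{e:nonconst}), $\zeta'$ is not constant on $\Sigma$, so it has a pole. Normalize (\ref{e:branch}) so that $\nu:=\re a$ is a unit vector. For $X,X_0$ in a bounded part of $\Pi$, we have $\zeta\cdot(X-X_0)=\zeta'\cdot(X-X_0)$. Consequently, $\zeta(s)\cdot(X-X_0)=O(|s|)$ and
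\begin{equation}\label{e:line}
\re\big[\zeta(r+\ii\sigma)\cdot(X-X_0)\big]=r\,\nu\cdot(X-X_0)+o(|r|),\qquad r\to\pm\infty,
\end{equation}
uniformly in $X$ and $X_0$.

Let $\mu$ be a $\C^N$-valued measure on $K$ that annihilates $E$. Fix $i<m$, and put $K^-=K_1\cup\dots\cup K_i$ and $K^+=K\setminus K^-$. Choose $X_0\in\Pi$ such that $\nu\cdot(X-X_0)$ is negative on $K^-$ and positive on $K^+$. The entire functions
$$
F^\pm(\zeta):=\int_{K^\pm}e^{\zeta\cdot(X-X_0)}\,b_j(X+Y,\zeta)\cdot d\mu(X)
$$
satisfy $F^-=-F^+$ on $\mathcal C$. The function $F^-(\zeta(s))$ is bounded by $Ce^{C|s|}$ for $\im s\ge\sigma$. By (\ref{e:line}), it decays exponentially on the line $s=r+\ii\sigma$ as $r\to+\infty$. Being equal to $-F^+(\zeta(s))$, it also does so as $r\to-\infty$. Carlson's theorem gives $F^-=0$ on $\mathcal C$.

Since $i$ was arbitrary, the restriction of $\mu$ to each $K_i$ annihilates $E$. Hence $\sum_i\int_{K_i}\varphi_i\cdot d\mu=0$, and the Hahn--Banach theorem proves the required property.

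\medskip

{\em Step 2: induction on the dimension.} We claim that, for every affine subspace $\Pi$ of dimension $k$ and every compact $K\subset\Pi$,
\begin{equation}\label{e:ind}
\inf_{\varphi\in E}\int_K\min\{1,\|\varphi-f\|\}\,dX=0,
\end{equation}
where $dX$ is the $k$-dimensional measure. If $k=0$ and $\Pi=\{X\}$, take $\varphi=\chi(X)\varphi_{\zeta^0}$.

Let $k\ge1$, assume the claim in dimension $k-1$, and take $\nu$ from Step 1. Enlarging $K$, we may suppose that $K=\{X_1+r\nu+X'\,|\,r\in I,\ X'\in K'\}$, where $X_1\in\Pi$, $I$ is a compact interval, and $K'\subset\Pi_0\cap\nu^\perp$ is compact. For $\varphi\in E$, the function
$$
J(\varphi,r):=\int_{K'}\min\{1,\|(\varphi-f)(X_1+r\nu+X')\|\}\,dX'
$$
is continuous in $r$. Fix $\delta>0$. By the induction hypothesis, the open sets $\{r\,|\,J(\varphi,r)<\delta\}$, $\varphi\in E$, cover $I$. So $I$ can be divided into intervals $I_1,\dots,I_m$ such that $J(\varphi_i,\cdot)<\delta$ on $I_i$ for some $\varphi_i\in E$.

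Shrink the $I_i$ to disjoint compact intervals, removing a total length of at most $\delta$. Step 1 gives $\varphi\in E$ with $\|\varphi-\varphi_i\|<\delta$ on the part of $K$ over the $i$-th of them, for every $i$. The integral in (\ref{e:ind}) is then at most
$$
|I|(1+|K'|)\delta+|K'|\delta .
$$
This proves (\ref{e:ind}). The case $k=1+d$ gives the lemma.
\end{proof}

For the modes in Theorem \ref{Th-Lp}, both lemmas have versions in $L^p$.

\begin{lemma}\label{L:Lp}
Let $0<p<1$, and let $\Gamma_j$ be strictly hyperbolic or equal to $\C^{1+d}$. If $\nu$ is characteristic for $\Gamma_j$, $H=\{\nu\cdot X>h\}$ and $\varphi\in E_j$, then $1_H\varphi$ is a limit in $L^p(Q)$ of smooth complex solutions of (\ref{e:assoc}) that vanish outside $H$. Moreover, $E_j$ is dense in $L^p(Q;U_j)$.
\end{lemma}

\begin{proof}
{\em Step 1: smoothing a jump.} For any $m\geq 0$ and $\delta>0$, there is a smooth nondecreasing $\chi$ such that
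\begin{equation}\label{e:chi}
\chi=0\ \hbox{ on }(-\infty,0],\qquad\chi=1\ \hbox{ on }[\delta,\infty),\qquad\sum_{k=1}^m\int|\chi^{(k)}|^p\,dr\le\delta .
\end{equation}
This is clear for $m=0$. Suppose that $\chi_1$ satisfies (\ref{e:chi}) with $m-1$ and $\delta_1$, and put $\chi(r)=\beta^{-1}\int_{r-\beta}^r\chi_1$, where $\beta\ge\delta_1$. The sum in (\ref{e:chi}) is then at most $2\beta^{1-p}+2\beta^{-p}\delta_1$. It remains to choose first $\beta$ and then $\delta_1$ small.

\medskip

{\em Step 2: curves with a simple pole.} In the strictly hyperbolic case, let $\Gamma_j=\{P=0\}$ with $P$ irreducible of degree $\ell$. Put $\tilde P(\varpi,\zeta)=\varpi^\ell P(\zeta/\varpi)$ and ${\bf e}=(1,0,\dots,0)$. At $(0,\nu)$, the polynomial $\tilde P$ vanishes and its derivative in $\lambda$ does not. The implicit function theorem gives $\varrho>0$ and a function $\vartheta(\varpi,\omega)$, holomorphic for $|\varpi|,\|\omega\|\le2\varrho$, such that
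$$
\tilde P\big(\varpi,\nu+\omega+\vartheta(\varpi,\omega){\bf e}\big)=0,
$$
with $\vartheta(\varpi,\omega)=0$ whenever $\tilde P(\varpi,\nu+\omega)=0$. If $\Gamma_j=\C^{1+d}$, take $\vartheta=0$ and $\varrho=1$.

The points $\zeta^0=s_0(\nu+\omega_0)\in\Gamma_j$ with $|s_0|^{-1},\|\omega_0\|<\varrho$ form a nonempty relatively open subset of $\Gamma_j$. An entire function vanishing on this subset vanishes on the irreducible variety $\Gamma_j$. By the Hahn--Banach theorem, the corresponding generators $\varphi_{\zeta^0}$ span a subspace of $E_j$ that is dense for uniform convergence on $\bar Q$.

Fix such a point and put $\sigma=|s_0|/2$. The curve
$$
\zeta(s)=s\nu+s_0\omega_0+s\,\vartheta(1/s,s_0\omega_0/s)\,{\bf e},\qquad|s|\ge\sigma,
$$
lies in $\Gamma_j$, satisfies $\zeta(s_0)=\zeta^0$, and $\zeta(s)-s\nu$ is bounded. Hence there is a Laurent expansion
$$
\varphi_{\zeta(s)}(X)=e^{s\nu\cdot X}\sum_{k\ge-k_0}a_k(X)s^{-k},
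$$
with $k_0\ge0$ and $\|a_k(X)\|\le C\sigma^k$ on bounded sets.

\medskip

{\em Step 3: cutting along a half-space.} Let $\psi\in C_c^\infty(\R)$ vanish for $r\le h$, and let $\hat\psi(s)=\int\psi(r)e^{-sr}dr$. For an integer $m\ge1$, put
$$
v(X):=\frac1{2\pi\ii}\int_{\re s=2\sigma}\Big(\frac s{s_0}\Big)^m\hat\psi(s)\,\varphi_{\zeta(s)}(X)\,ds
=s_0^{-m}\sum_{k\ge-k_0}a_k(X)\,\psi^{(m-k)}(\nu\cdot X).
$$
Here derivatives of negative order are iterated integrals from $h$. The first expression shows that $v$ is a smooth solution and a uniform limit on $\bar Q$ of elements of $E_j$. The second shows that $v=0$ outside $H$.

Fix $r_1>\max\{h,\sup_Q\nu\cdot X\}$. Choose $\psi(r)=\chi(r-h)e^{s_0r}$ for $r\le r_1$, where $\chi$ satisfies (\ref{e:chi}) with $m+k_0$ in place of $m$. On $Q$, the terms with $k>m$ contribute at most
$$
C|s_0|^{-m}\sum_{k>m}\sigma^k\frac{(r_1-h)^{k-m}}{(k-m)!}\le C2^{-m},
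$$
with constants independent of $m$ and $\delta$. By Leibniz's rule, each term with $k\le m$ converges in $L^p(Q)$ to $1_He^{s_0\nu\cdot X}a_ks_0^{-k}$ as $\delta\to0$. Letting $\delta\to0$ and then $m\to\infty$, we approximate $1_H\varphi_{\zeta^0}$. In view of Step 2, the first assertion follows.

We have also shown that the closure of $E_j$ in $L^p(Q)$ is invariant under multiplication by $1_H$. The characteristic vectors span $\R^{1+d}$: in the strictly hyperbolic case, there are at least two of them over each real $\xi\ne0$. So the closure is invariant under multiplication by the indicators of the cells of arbitrarily fine grids of parallelepipeds. On a small cell, a continuous $U_j$-valued function is uniformly close to an element of $E_j$. Thus the closure contains $C(\bar Q;U_j)$, and hence $L^p(Q;U_j)$.
\end{proof}

\begin{lemma}\label{L:free}
Every measurable $f$ on $Q$ with values in $W^\sharp$ is a limit in measure of smooth admissible functions. Under the assumptions of Theorem \ref{Th-Lp}, the convergence can be taken in $L^p(Q)$ if $f\in L^p(Q)$.
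\end{lemma}

\begin{proof}
The closure $\mathcal F$ in measure of the smooth admissible functions is a vector space. Let the mode $j$ not be flat, let $(1,\eta)$ be characteristic for $\Gamma_j$, and put
$$
H_\eta=\Big\{(t,x)\ \Big|\ t+\eta\cdot x>\max_{x'\in\bar\Omega}\eta\cdot x'\Big\}.
$$
This half-space does not meet $(-\infty,0]\times\Omega$. So the real part of a smooth solution vanishing outside $H_\eta$ is admissible. By Lemma \ref{L:steer}, $1_{H_\eta}\re\varphi\in\mathcal F$ for all $\varphi\in E_j$. By Lemma \ref{L:dense}, $\mathcal F$ then contains every measurable $W_j$-valued function that vanishes outside $H_\eta$.

According to (\ref{e:theta}), the set $Q_j=\{(t,x)\in Q\,|\,t>\theta_j(x)\}$ is the union of the open sets $H_\eta\cap Q$, and hence of countably many of them. Making these sets disjoint, we see that $\mathcal F$ contains every measurable $W_j$-valued function vanishing outside $Q_j$. Finally, $f$ is a finite sum of such functions. The summands are obtained from $f$ by linear maps that depend only on which of the sets $Q_j$ contain the point.

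For convergence in $L^p$, use Lemma \ref{L:Lp} in place of Lemmas \ref{L:steer} and \ref{L:dense}.
\end{proof}

We turn to the constraints that admissible functions must obey. Fix an integer $\kappa$ larger than the degrees in $X$ of all the $b_j$.

\begin{lemma}\label{L:constraint}
Let $c\in\R^N$, and let $q$ be a polynomial.

{\rm (a)} If $q$ vanishes on every $\Gamma_j$ with $c\not\perp W_j$, then $q(\partial)^\kappa(c\cdot v)=0$ for every distribution solution $v$ of (\ref{e:assoc}) in an open set.

{\rm (b)} Let $X_*=(t_*,x_*)\in Q$. If $q$ vanishes on every $\Gamma_j$ with $c\not\perp W_j$ and $\theta_j(x_*)\le t_*$, then $q(\partial)^\kappa(c\cdot v)=0$ near $X_*$ for every admissible $v$.
\end{lemma}

\begin{proof}
(a) We have $q(\partial)[be^{\zeta\cdot X}]=e^{\zeta\cdot X}q(\zeta+\partial)b$, and $q(\zeta+\partial)$ lowers the degree in $X$ when $q(\zeta)=0$. If $c\perp W_j$, then $c\cdot b_j=0$ on $\R^{1+d}\times\Gamma_j$. Hence the row $q^\kappa c^{\top}$ belongs to $\M$ by (\ref{e:EP}), which proves (a).

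(b) Put $\Phi=q(\partial)^\kappa(c\cdot v)$ and $\mathcal J=\{j\,|\,\theta_j(x_*)>t_*\}$. By (a),
\begin{equation}\label{e:ann}
\prod_{j\in \mathcal J}P_j(\partial)^\kappa\,\Phi=0\quad\hbox{whenever each polynomial }P_j\hbox{ vanishes on }\Gamma_j .
\end{equation}
If $\mathcal J$ is empty, then $\Phi=0$. Otherwise, choose $t_*<t_2<t_1<T$ with $t_1<\theta_j(x_*)$ for all $j\in \mathcal J$.

Let $\gamma$ be the Minkowski functional of $\Omega-x_*$, and let $\tilde\gamma$ be its convolution with an even nonnegative mollifier. Then $\tilde\gamma$ is smooth and convex, and $\tilde\gamma\ge\gamma$. For $x'\in\bar\Omega$, subadditivity of $\gamma$ and convexity give
\begin{equation}\label{e:grad}
\nabla\tilde\gamma(y)\cdot(x'-x_*)\le\tilde\gamma(y+x'-x_*)-\tilde\gamma(y)\le1 .
\end{equation}
Put $\psi(x)=t_2-t_1\tilde\gamma(x-x_*)$, taking the mollifier so narrow that $\psi(x_*)>t_*$. (If $d=0$, put $\psi=t_2$.)

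Suppose that $X_*\in{\rm supp}\,\Phi$. The set $\{0\le t\le\psi(x)\}$ is a compact subset of $(-\infty,T)\times\Omega$, and $\Phi=0$ for $t<0$. So $\psi(x)-t$ attains a positive maximum over ${\rm supp}\,\Phi$ at some point $(\bar t,\bar x)$. Thus $\Phi$ vanishes on one side of a smooth hypersurface through this point with normal $(1,\eta)$, where $\eta=-\nabla\psi(\bar x)$.

By (\ref{e:grad}), $\max_{x'\in\bar\Omega}\eta\cdot(x'-x_*)\le t_1$. Hence $(1,\eta)$ is not characteristic for any $\Gamma_j$ with $j\in \mathcal J$. We can therefore choose the $P_j$ in (\ref{e:ann}) with principal parts that are nonzero at $(1,\eta)$. Holmgren's uniqueness theorem (Theorem 8.6.5 in \cite{Hor}) gives $\Phi=0$ near $(\bar t,\bar x)$, a contradiction.
\end{proof}

Transport equations, unlike general ones, leave a trace on limits in measure.

\begin{lemma}\label{L:diff}
Let $q$ be a product of transport polynomials, and let $D$ be an open ball. There are a real vector $\omega$ and a finite subset of $D$ on which no smooth solution of $q(\partial)\Phi=0$ agrees with $e^{\omega\cdot X}$. Moreover, $e^{\omega\cdot X}$ is not a limit in measure on $D$ of locally integrable solutions of this equation.
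\end{lemma}

\begin{proof}
Let $q=\prod_{k=1}^m(a_k\cdot\zeta-\alpha_k)$. For $h>0$, put
$$
\Delta_k\Phi(X):=e^{-\alpha_kh}\Phi(X+ha_k)-\Phi(X)=\int_0^he^{-\alpha_kr}\big[(a_k\cdot\partial-\alpha_k)\Phi\big](X+ra_k)\,dr .
$$
Then $\Delta=\Delta_1\cdots\Delta_m$ is a finite linear combination of translations. Also, $\Delta\Phi$ is the convolution of $q(\partial)\Phi$ with a measure supported within distance $h\sum\|a_k\|$ of the origin. For small $h$, every solution in $D$ thus satisfies $\Delta\Phi=0$ almost everywhere in the concentric ball of half the radius. This identity passes to limits in measure, and for smooth solutions it holds at the center. On the other hand,
$$
\Delta e^{\omega\cdot X}=e^{\omega\cdot X}\prod_{k=1}^m\big(e^{h(a_k\cdot\omega-\alpha_k)}-1\big)
$$
has no zeros if $\omega$ is chosen with $a_k\cdot\omega\ne\re\alpha_k$ for all $k$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{Th-main} and \ref{Th-Lp}]
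The first statement of Theorem \ref{Th-Lp} is contained in Lemma \ref{L:free}. The argument below applies under either growth assumption on $g$.

Each $\theta_j$ is either identically infinite or finite and concave, hence continuous. Call $(t,x)\in Q$ {\em regular} if $t\ne\theta_j(x)$ for all $j$. The regular points form an open set of full measure, on which the index set $\{j\,|\,\theta_j(x)<t\}$ is locally constant. At a regular point $X_*$, apply Lemma \ref{L:constraint}(b) with $q=1$ and $c\perp W(X_*)$. It follows that admissible functions take values in $W$ almost everywhere. This gives the first inclusion in (\ref{e:incl}).

To prove the second one, fix $z\in\Z_T[W^\sharp]$ and $\delta>0$. Write $g_f(X)=g(w_0(X)+f(X),z(X))$, and let $\mathcal P(X)$ be the orthogonal projection onto $W^\sharp(X)$. The averages
$$
\frac1m\sum_{i=1}^mg\big(w_0(X)+\mathcal P(X)r_i,\,z(X)\big),\qquad m\ge1,\quad r_i\in\mathbb Q^N,
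$$
form a countable family, dense at each $X$ in the right-hand side of the inclusion. Partition $Q$ according to the first member of this family lying within $\delta/(2|Q|)$ of $\partial_tz(X)$. Keep finitely many parts, so that the integral of $\|\partial_tz\|+\|g_0\|$ over the remainder is at most $\delta/2$, and put $r_i=0$ on the remainder. Passing to a common value of $m$, we obtain bounded measurable $f_1,\dots,f_m$ with values in $W^\sharp$ such that
\begin{equation}\label{e:r1}
\int_Q\Big\|\partial_tz-\frac1m\sum_{i=1}^mg_{f_i}\Big\|\,dX\le\delta .
\end{equation}

For an integer $k$, set $f(t,x)=f_i(t,x)$ when $\lfloor kt\rfloor\equiv i\pmod m$. As $k\to\infty$, the indicators of these $m$ sets of times converge weakly$^*$ to $1/m$. For almost every $x$, the inner integral in (\ref{e:r2}) below therefore tends to zero for each $t$, and uniformly in $t$ by equicontinuity. By dominated convergence, for large $k$,
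\begin{equation}\label{e:r2}
\int_\Omega\max_{t\in[0,T]}\Big\|\int_0^t\Big(g_f-\frac1m\sum_{i=1}^mg_{f_i}\Big)(r,x)\,dr\Big\|\,dx\le\delta .
\end{equation}

Fix such a $k$. By Lemma \ref{L:free}, there is a smooth admissible $v$ with
\begin{equation}\label{e:r3}
\int_Q\|g_v-g_f\|\,dX\le\delta .
\end{equation}
Here we use the continuity of $g$, together with bounded convergence under (\ref{e:bound}) and Vitali's theorem in the setting of Theorem \ref{Th-Lp}. The solution $z_v$ of (\ref{e:slow}) satisfies
$$
\|z_v(t,x)-z(t,x)\|\le L\int_0^t\|z_v(r,x)-z(r,x)\|\,dr+\Big\|\int_0^t(g_v-\partial_tz)(r,x)\,dr\Big\| .
$$
Gronwall's lemma and (\ref{e:r1})--(\ref{e:r3}) bound the distance between $z_v$ and $z$ by $3e^{LT}\delta$. This proves (a) and the sufficiency of (\ref{e:crit}).

Now suppose that (\ref{e:crit}) fails. Then there is a ball $D\subset Q$ of regular points on which $W$ and $W^\sharp$ are constant and different. Take a unit vector $c\in W$ orthogonal to $W^\sharp$. Every mode with $c\not\perp W_j$ and $\theta_j(x)\le t$ on $D$ is flat. By Lemma \ref{L:constraint}(b), there is a product $q$ of transport polynomials such that
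$$
q(\partial)(c\cdot v)=0\ \hbox{ in } D\quad\hbox{for all admissible } v .
$$
Let $\omega$ be given by Lemma \ref{L:diff}.

Take the slow variable $z=(X',z')\in\R^{1+d}\times\R$ with the initial values $X'=(0,x)$ and $z'=0$. For $\beta\in\{0,1\}$, consider the slow equations
$$
\partial_tX'=(1,0,\dots,0),\qquad
\partial_tz'={\rm dist}(X',\R^{1+d}\setminus D)\,\min\big\{1,|c\cdot w-\beta e^{\omega\cdot X'}|\big\}.
$$
Their right-hand side is bounded and Lipschitz. Since $c\in W$ on $D$, the function $(X',z')=((t,x),0)$ belongs to $\Z_T[W]$. If it is a limit of slow trajectories, then the corresponding functions $c\cdot(w_0+v)$ converge to $\beta e^{\omega\cdot X}$ in measure on $D$. Were this true for both values of $\beta$, subtraction would exhibit $e^{\omega\cdot X}$ as a limit in measure of functions $c\cdot v$ with admissible $v$. This contradicts Lemma \ref{L:diff}. So density fails for at least one value of $\beta$, and (b) is proved.
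\end{proof}

\begin{proof}[Proof of Theorem \ref{Th-dense}]
Assume (iv). A measurable $f$ is then a sum of real parts of measurable $U_j$-valued functions, over the modes that are not flat. Lemma \ref{L:dense} on an increasing sequence of balls, followed by passage to a subsequence, gives (i).

If (ii) fails at distinct points $Y_1,\dots,Y_m$, then all smooth solutions obey a relation $\sum c_i\cdot v(Y_i)=0$ in which, say, $c_1\ne0$. By translation invariance, $\sum c_i\cdot v(X+Y_i)=0$ for all $X$. This identity passes to limits almost everywhere. It is violated by $c_1$ times the indicator of a small ball centered at $Y_1$. Thus (i) implies (ii).

By Lemma \ref{L:diff}, (ii) implies (iii). If (iv) fails, take $c\ne0$ orthogonal to the spaces $W_j$ of all modes that are not flat. Lemma \ref{L:constraint}(a) then shows that (iii) fails.

Finally, let $R$ be scalar. By (\ref{e:EP}), $q(\partial)$ annihilates all smooth solutions if and only if $R$ divides $q$. The last statement therefore follows from (iii).
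\end{proof}

\begin{proof}[Proof of Lemma \ref{L:steer}]
It suffices to approximate one generator $\varphi_{\zeta^0}$ on a compact set $K\subset H$. Take a curve in the projective closure of $\Gamma_j$ through $\zeta^0$ and $[0:\nu]$. At a point of $\Sigma$ over $[0:\nu]$, the function $\zeta$ has a pole whose leading coefficient is proportional to $\nu$. So (\ref{e:branch}) can be normalized to
$$
\zeta(s)=s\nu+O(|s|^{1-1/\ell}).
$$
Choose $\rho\in(1-1/\ell,1)$. For $r\in\R$ and $\sigma'\ge\sigma$, put
$$
v_r(X):=\frac1{2\pi\ii}\int_{\re s=\sigma'}b_j(X+Y,\zeta(s))\,\exp\big(\zeta(s)\cdot(X-X_0)-rs-s^\rho\big)\,ds .
$$
For $\re s\ge\sigma$, we have $\re s^\rho\ge2c_0|s|^\rho$ with $c_0=\frac12\cos(\pi\rho/2)$. Hence, for bounded $X$, the integrand and each of its derivatives in $X$ are bounded by
$$
C\exp\big((\nu\cdot(X-X_0)-r)\re s-c_0|s|^\rho\big).
$$
It follows that $v_r$ is a smooth solution of (\ref{e:assoc}) and does not depend on $\sigma'$. Letting $\sigma'\to\infty$, we find that $v_r=0$ where $\nu\cdot(X-X_0)\le r$. In particular, $v_r$ vanishes outside $H$ if $r\ge0$.

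Let $\mu$ be a $\C^N$-valued measure on $K$ that annihilates all $v_r$ with $r\ge0$, and define
$$
F(\zeta):=\int_Ke^{\zeta\cdot(X-X_0)}\,b_j(X+Y,\zeta)\cdot d\mu(X).
$$
By the Hahn--Banach theorem, it is enough to show that $F(\zeta^0)=0$. The function
$$
\Psi(r):=\int_Kv_r\cdot d\mu=\frac1{2\pi\ii}\int_{\re s=\sigma'}F(\zeta(s))\,e^{-s^\rho}e^{-rs}\,ds
$$
vanishes for $r\ge0$. Taking $\sigma'=\sigma$, we also get $|\Psi(r)|\le Ce^{-\sigma r}$. Fourier inversion on the lines $\re s=\sigma'>\sigma$ yields
$$
F(\zeta(s))\,e^{-s^\rho}=\int_{-\infty}^0\Psi(r)e^{rs}\,dr .
$$
Therefore $|F(\zeta(s))|\le Ce^{|s|^\rho}$ for $\re s\ge\sigma+1$.

On the other hand, with $2\beta:=\min_K\nu\cdot(X-X_0)>0$, the definition of $F$ gives
$$
|F(\zeta(r+\ii\sigma))|\le e^{-2\beta|r|+o(|r|)}\qquad\hbox{as } r\to-\infty .
$$
Thus $e^{-\beta s}F(\zeta(s))$ decays exponentially at both ends of the line $\im s=\sigma$. It is bounded by $Ce^{C|s|}$ above this line, so it vanishes by Carlson's theorem. Consequently, $F=0$ on $\mathcal C$, and in particular $F(\zeta^0)=0$.
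\end{proof}

\end{document}
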